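\documentclass[10pt,journal,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\vs{\vspace{.3cm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{The Key Rate Guaranteed by a High Secret-Bit Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that Alice and Bob each hold one bit of a distribution $P_{ABE}$ shared with an eavesdropper. Jones and Masanes showed that if $P_{ABE}$ contains a perfect secret bit with weight $\lambda>1/2$, then its secret key rate is positive. We ask how large a rate this weight guarantees under two-way public discussion. The answer cannot exceed $1-h(\lambda)$, where $h$ is the binary entropy. We prove that, for $\lambda$ sufficiently close to one, it is at least $1-h(\lambda)-2^{-c/h(\lambda)}$ for a constant $c>0$. In particular, for the symmetric source whose bits leak exactly when they differ, the two-way key rate is determined to all orders in the error probability $p$. The best earlier bound known to us leaves a gap of order $p^2$. The same protocol distills entanglement. For every Bell-diagonal two-qubit state of rank three with largest eigenvalue $1-p$, and $p$ sufficiently small, the distillable entanglement is within $2^{-c/h(p)}$ of the relative entropy of entanglement. The constants are far from practical, and we do not decide whether the remaining gap is zero.
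\end{abstract}

\section{Introduction}

Two parties, Alice and Bob, who observe correlated data can often turn it into a secret key. This remains possible when an eavesdropper, Eve, has correlated data of her own and hears everything they say \cite{CK,maurer,AC}. If only one party speaks, the optimal key rate is known \cite{AC}. If both may speak, it is unknown even for very simple distributions $P_{ABE}$. The general upper and lower bounds of \cite{GA} need not meet \cite{GGK}.

\vs Jones and Masanes \cite{JM} approached the problem through the secret-bit fraction, the largest weight with which a distribution contains a perfect secret bit. They proved that key can be distilled whenever local filtering raises this weight above $1/2$. A closely related criterion is due to Holenstein \cite{Hol}. More has since been learned about when the key rate is positive \cite{GGK}, and bound information has been shown to exist \cite{PGR}. As noted in \cite{JM}, the fraction after filtering does not control the size of the rate, because the filter may rarely succeed. The fraction before filtering does. Our question is therefore quantitative: how much key is a secret-bit fraction $\lambda$ worth?

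\vs There is a natural candidate for the worst case. Let Alice and Bob share a secret bit with probability $\lambda$. With the remaining probability $p=1-\lambda$, let their bits be random, different, and known to Eve. After Bob flips his bit, Eve's variable is the integer sum of the two bits. This is one of the sources that Abin and Gohari \cite{AG} study as the simplest open instances of the problem. They show that the upper bound of \cite{GA} reduces here to the mutual information, $1-h(p)$. Plain error correction and privacy amplification give $1-h(p)-p$. The two-way protocol of Watanabe, Matsumoto, Uyematsu and Kawano \cite[Theorem 3]{WMUK} gives $1-h(p)-p^2$. To reach $1-h(p)$, Alice and Bob would have to do as well as if Eve had no data at all.

\vs The same question arises in entanglement theory. A Bell-diagonal two-qubit state with largest eigenvalue $1-p\geq 1/2$ has relative entropy of entanglement $1-h(p)$ \cite{VPRK}, which bounds its distillable entanglement \cite{Rains}. For rank two, hashing attains the bound \cite{BDSW}. Barber and Pirandola \cite{BP2} recently showed that an entangled Bell-diagonal state attains it under PPT operations exactly when its rank is at most three. PPT operations, however, need not be implementable by local operations and classical communication (LOCC). Under LOCC, the two-copy protocol of Vollbrecht and Verstraete \cite{VV} leaves a gap of order $p$ for rank three. It has been improved by protocols on larger blocks, whose yields were evaluated numerically \cite{HDD,BP1}. We know of no earlier protocol, classical or quantum, that has been shown to leave a gap smaller than every power of $p$.

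\vs Our protocol is built from two known operations. The first is to learn a parity of the errors at a cost equal to its entropy, by hashing over many blocks \cite{VV,WMUK}. The second is to sacrifice a sample by disclosing it. Hostens, Dehaene and De Moor \cite{HDD} recognized that a sacrifice should be made when its two outcomes are equally likely. They also used the fact that resolving part of a parity check decouples the rest, as in successive cancellation decoding \cite{Arikan}. What is new here is a way to lead all but an exponentially small proportion of the errors to such a sacrifice. Samples serve as noise for one another, so that no error becomes apparent too early.

\vs The results are as follows. In (a)--(c), $p$ is below a sufficiently small absolute constant. (a) For every binary distribution with error probability $p$ we give a lower bound on the key rate that does not depend on what Eve knows about the erroneous samples. (b) A secret-bit fraction $1-p$ guarantees the rate $1-h(p)-2^{-c/h(p)}$, and no more than $1-h(p)$. (c) The same two numbers enclose the distillable entanglement and the distillable key of rank-three Bell-diagonal states, and the two-way quantum capacity of the corresponding Pauli channels. (d) For all $\lambda>1/2$, a simpler argument shows that the guaranteed rate is $1-h(\lambda)$ up to a constant factor. We do not prove exact equality in (b) or (c), and the range of $p$ given by our proof is too small for numerical use.

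\vs Section \ref{secdef} fixes the notation and reduces key distillation to a search problem. Section \ref{secsearch} states our solution of that problem. Sections \ref{seckey} and \ref{secent} apply it to key and to entanglement, and Section \ref{secconc} lists open questions. The long proof is in the appendices.

\section{Definitions and basic results}\label{secdef}

Alice, Bob and Eve receive independent samples $(a,b,e)$ from a normalized distribution $P_{ABE}$. We call it binary if $a$ and $b$ are bits; Eve's alphabet is any finite set. Logarithms are to base two. We write $K[P_{ABE}]$ for the secret key rate with unlimited authenticated public discussion, and we use the standard bounds \cite{maurer,AC}
\begin{equation}\label{basic}
H(a|e)-H(a|b)\leq K[P_{ABE}]\leq I(a:b).
\end{equation}
The lower bound can also be applied to the output of any protocol on a block of samples, with the transcript given to all three parties.

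\vs{\it Definition 1 [Secret-bit fraction \cite{JM}].} For a binary distribution, $\lambda[P_{ABE}]$ is the largest $\tau$ for which
\begin{equation}\label{sbf}
P_{ABE}=\tau\, S_{AB}Q_E+(1-\tau)H_{ABE},
\end{equation}
with $S_{AB}(a,b)=\frac12\delta_{ab}$ and some distributions $Q_E$, $H_{ABE}$.

\vs{\it Definition 2 [Guaranteed rate].} For $\lambda\in[\frac12,1]$, let $\kappa(\lambda)$ be the infimum of $K[P_{ABE}]$ over binary distributions with $\lambda[P_{ABE}]\geq\lambda$.

\vs Let $W^{\lambda}_{ABE}$ be the distribution from the introduction. It gives probability $\lambda/2$ to each of $(0,0,?)$ and $(1,1,?)$, and probability $(1-\lambda)/2$ to each of $(0,1,0)$ and $(1,0,1)$. Its secret-bit fraction is $\lambda$, so (\ref{basic}) gives
\begin{equation}\label{upper}
\kappa(\lambda)\leq K[W^\lambda_{ABE}]\leq 1-h(\lambda).
\end{equation}

Our main protocol is steered only by the error bits $z_i=a_i\oplus b_i$. The next definition describes how it learns them.

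\vs{\it Definition 3 [Interrogation].} Let $z_1,\dots,z_n$ be independent bits, each equal to $1$ with probability $p$. An interrogation is a finite decision tree whose leaves determine $z$. Each internal node is of one of two kinds.
\begin{itemize}
\item An \emph{exposure} asks for one bit $z_i$ not yet exposed.
\item A \emph{question} asks for the parity of a nonempty set of bits not yet exposed. The set may be a single bit.
\end{itemize}
Let $\pi_v$ be the probability of reaching node $v$, and $m_v$ the probability of the answer $1$ given that $v$ is reached. The \emph{cost} $s$ and the \emph{yield} $r$ are
\begin{align}
s&=\sum_{\text{questions }v}\pi_v\,h(m_v),\\
r&=\E\,\#\{i:\ z_i=0\text{ and }z_i\text{ is never exposed}\}.
\end{align}
For a finite mixture of interrogations, $r$ and $s$ denote averages.

\vs{\it Lemma 1.} Let $P_{ABE}$ be binary with $\Pr[a\neq b]=p<1$, and put $H_0=H(a|e,\,a=b)$. Every interrogation, or finite mixture of interrogations, satisfies
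\begin{equation}\label{reduction}
K[P_{ABE}]\geq (rH_0-s)/n .
\end{equation}

\vs{\em Proof:} The bound is linear in $r$ and $s$, so it suffices to treat one tree. Alice and Bob take $k$ blocks of $n$ samples and move all blocks down the tree together. At an exposure they announce $a_i$ and $b_i$.

At a question $v$, the answers of the blocks that reach $v$ are independent, with entropy $h(m_v)$ each. Alice announces a linear hash of her parities, of length $k\pi_vh(m_v)+o(k)$. Bob adds the same hash of his parities, decodes the answers, and announces them. By typical-set decoding with random linear hashes, the hashes can be fixed so that the total probability of a decoding error tends to zero as $k\to\infty$.

Let $F$ be the transcript that results when every decoding is correct. Both $F$ and the real transcript have length $O(k)$, and they differ with probability $o(1)$. By Fano's inequality, exchanging them changes conditional entropies by $o(k)$.

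Write $\mathbf a,\mathbf b,\mathbf e,\mathbf z$ for the full strings. Since $F$ determines $\mathbf z$, we have $H(\mathbf a|\mathbf b,F)=0$. Also, $F$ is a function of $\mathbf z$, the exposed part $\mathbf a_{\rm exp}$ of $\mathbf a$, and Alice's $ks+o(k)$ hash bits. Hence
\begin{equation*}
H(\mathbf a|\mathbf e,F)\geq H(\mathbf a|\mathbf e,\mathbf z,\mathbf a_{\rm exp})-ks-o(k).
\end{equation*}
Given $\mathbf z$, the samples are independent and the exposed set is fixed. Each unexposed sample with $z_i=0$ contributes $H_0$, so the first term on the right is at least $krH_0$. Now apply (\ref{basic}) and divide by $kn$. \qed

\vs The next identity shows what an interrogation must do to approach (\ref{upper}).

\vs{\it Lemma 2.} Let $u$ be the expected number of bits that equal $1$ and are never exposed. Then
\begin{equation}\label{identity}
n[1-h(p)]-(r-s)=u+\!\!\sum_{\text{exposures }v}\!\!\pi_v[1-h(m_v)].
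\end{equation}
For $0<p<1$ this quantity is at least $\min\{p^n,1-h(p)\}$.

\vs{\em Proof:} With sums over exposures, the chain rule gives $nh(p)=s+\sum_v\pi_vh(m_v)$, and counting gives $r=n-u-\sum_v\pi_v$. This proves (\ref{identity}).

If the root is an exposure, it contributes $1-h(p)$. Otherwise follow the branch $z=(1,\dots,1)$. If some bit is never exposed on it, then $u\geq p^n$. If all are exposed, consider the last exposure of a bit from the root question. Its answer is already determined, so it contributes at least $p^n$. \qed

\vs Thus every error should be exposed, and only at a moment when its probability is exactly $1/2$. An error that is deduced from questions costs a full bit. The lemma also shows that interrogations of a fixed block length lose at least a fixed power of $p$.

\section{An almost lossless interrogation}\label{secsearch}

A lossless interrogation would expose $2pn$ bits on average, half of them errors. It would have $r=n(1-2p)$ and $s=n[h(p)-2p]$. We come exponentially close to this.

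\vs{\it Theorem 1.} Let $c=10^{-6}$. There is $p_0>0$ such that, for every $0<p\leq p_0$, some finite mixture of interrogations on some number $n$ of bits has
\begin{equation}\label{main}
r\geq n(1-2p),\qquad s\leq n\big[h(p)-2p+2^{-c/h(p)}\big].
\end{equation}

\vs We take $p_0\leq 1/10$ from now on. The proof is in Appendices \ref{appchains} and \ref{appproof}; here we describe the idea.

Suppose that $z_i$ has odds $o$ of being $1$, and that we learn $z_i\oplus v$, where the \emph{mask} $v$ is an independent bit with the same odds. The odds of $z_i$ become either $o^2$ or exactly $1$. Repeating this step leads every error to an exposure at probability $1/2$.

The difficulty is to supply the masks. Artificial noise will not do, since its entropy adds to our bound on the cost. A single other sample will not do either, since it is revealed as soon as $z_i$ is known. We use the parity of a list of samples, in which each entry is no noisier than the parity of the entries behind it. The entries can then be resolved from front to back, each masked by the rest. Such a list has to end in samples that are increasingly certain to be $0$. We close it with one artificial bit of very small odds, of order $\eps$.

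Preparing the nearly certain samples requires further masks, and so does resolving the samples in the list. The main task is to show that this recursion dies out. Roughly, a list needs $\log(1/\eps)$ prepared samples, and each of them calls for $O(h(p))$ new lists on average. This allows $\log(1/\eps)$ to be of order $1/h(p)$.

\section{The key rate from the secret-bit fraction}\label{seckey}

Substituting (\ref{main}) into (\ref{reduction}) gives a bound for an arbitrary eavesdropper.

\vs{\it Theorem 2.} Let $P_{ABE}$ be binary with $0<p=\Pr[a\neq b]\leq p_0$, and put $H_0=H(a|e,\,a=b)$. Then
\begin{equation}\label{general}
K[P_{ABE}]\geq(1-2p)H_0+2p-h(p)-2^{-c/h(p)}.
\end{equation}

\vs No symmetry is assumed, and Eve's information about the erroneous samples does not appear.

\vs{\it Corollary 1.} For $1-p_0\leq\lambda<1$,
\begin{multline}\label{kappa}
1-h(\lambda)-2^{-c/h(\lambda)}\leq\kappa(\lambda)\\
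\leq K[W^\lambda_{ABE}]\leq1-h(\lambda).
\end{multline}

\vs{\em Proof:} By (\ref{upper}), only the first inequality remains. Put $q=1-\lambda$ and let $\lambda[P_{ABE}]\geq\lambda$. Then $p\leq q$. By (\ref{sbf}) and the concavity of conditional entropy, $H_0\geq(1-q)/(1-p)$. If $p=0$, then (\ref{basic}) gives $K\geq1-q\geq1-h(q)$. Otherwise
\begin{equation*}
(1-2p)H_0+2p=1-(1-2p)(1-H_0)\geq1-(q-p).
\end{equation*}
Since $h'\geq1$ on $(0,\frac13]$, we have $q-p\leq h(q)-h(p)$. Inserting this and $2^{-c/h(p)}\leq2^{-c/h(q)}$ into (\ref{general}) proves the claim. \qed

\vs Far from $\lambda=1$ we can determine the guaranteed rate only up to a constant factor. The proof uses the familiar iterated parity-check protocol \cite{GM}.

\vs{\it Theorem 3.} For all $\lambda\in(\frac12,1]$,
\begin{equation}
10^{-5}\,[1-h(\lambda)]\leq\kappa(\lambda)\leq1-h(\lambda).
\end{equation}

\vs{\em Proof:} Let $\lambda[P_{ABE}]\geq\lambda$, and write the error probability as $p=\frac12-\beta$, so that $\beta\geq\lambda-\frac12$. In one round, Alice and Bob pair their samples and announce the parity of each pair. They keep the first sample if the two parities agree. Asymptotically, at least a quarter of the samples survive a round.

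After $k$ rounds a survivor descends from $N=2^k$ samples, conditioned to have equal error bits. Put $x=(1+2\beta)^{-N}$. The survivor's error probability is at most $[p/(1-p)]^N\leq x^2$. Eve knows nothing about it if all $N$ samples came from the first term of (\ref{sbf}). This has conditional probability at least
\begin{equation*}
\frac{2^{-N}}{p^N+(1-p)^N}\geq\frac{x}{1+x^2}.
\end{equation*}
Take the least $k$ with $x\leq1/20$. Then $x>1/400$, and so $N<4.33/\beta$. By (\ref{basic}) and $h(y)\leq y\log(3/y)$, each survivor gives at least $x/(1+x^2)-h(x^2)\geq0.48\,x$ key bits. Hence $K\geq0.48\,x/N^2\geq4\cdot10^{-5}\beta^2$. Finally, $1-h(\lambda)\leq4(\lambda-\frac12)^2\leq4\beta^2$. \qed

\section{Distillable entanglement of rank-three states}\label{secent}

For a two-qubit state $\omega$, let $E_D$ and $K_D$ be its distillable entanglement and distillable key under two-way LOCC. Let $E_R$ be its relative entropy of entanglement.

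\vs{\it Theorem 4.} Let $\omega$ be Bell-diagonal of rank at most three, with largest eigenvalue $1-p$, where $0<p\leq p_0$. Then
\begin{multline}\label{ent}
1-h(p)-2^{-c/h(p)}\leq E_D(\omega)\leq K_D(\omega)\\
\leq E_R(\omega)=1-h(p).
\end{multline}
The outer bounds also hold for the two-way quantum capacity of any qubit Pauli channel with at most three nonzero probabilities, the largest being $1-p$.

\vs{\em Proof:} The relations $E_D\leq K_D\leq E_R=1-h(p)$ are known \cite{VPRK,HHHO}. The two-way quantum capacity of a Pauli channel equals $E_D$ of its Choi state \cite{BDSW}. It remains to prove the first inequality.

Label the Bell states by a bit-flip label $z$ and a phase label. Local unitaries permute these states arbitrarily. We may therefore assume that $(|00\rangle+|11\rangle)/\sqrt2$ has weight $1-p$ and that $(|00\rangle-|11\rangle)/\sqrt2$ has weight zero. Then $z=1$ with probability $p$, and a pair with $z=0$ is a perfect ebit.

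Choose a tree from the mixture in Theorem 1 with $r-s\geq n[1-h(p)-2^{-c/h(p)}]$. We may assume that this number is positive. Run the tree on $k$ blocks, as in Lemma 1. An exposure is a measurement of one pair in the computational basis. A hash bit is a parity of the labels $z$ of unexposed pairs. It can be measured at the price of one ebit, without changing any label, as in the breeding protocol \cite{BBPSSW,VV}. With probability tending to one, the run consumes $ks+o(k)$ ebits and identifies $kr-o(k)$ unexposed pairs with $z=0$.

The borrowed ebits are removed as in \cite{VV}. Hashing \cite{BDSW} has rate at least $1-h(p)-p>0$, so it supplies the first run from $O(k)$ further copies. Each run then supplies the next. Perform $J$ runs, let $k\to\infty$, and then let $J\to\infty$. The rate tends to $(r-s)/n$. \qed

\section{Conclusion}\label{secconc}

A secret-bit fraction $\lambda$ close to one guarantees the key rate $1-h(\lambda)$, up to a correction that vanishes faster than every power of $1-\lambda$. To the same accuracy, LOCC attains the relative entropy bound on weakly noisy Bell-diagonal states of rank three. Any improved converse for these sources or states can therefore gain at most $2^{-c/h(p)}$ at low noise.

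Several questions remain open.
\begin{itemize}
\item Is the gap exactly zero for small $p$? Our construction stops at $2^{-c/h(p)}$ because the ends of its lists consume too many samples beyond that point. We have not shown that other protocols face the same obstacle.
\item Does $\kappa(\lambda)/[1-h(\lambda)]$ tend to one as $\lambda\to\frac12$?
\item Can masks improve the known rates at realistic noise levels? We have not tried to optimize $c$, $p_0$ or the block length.
\end{itemize}

\appendices

\section{Chains of masks}\label{appchains}

This appendix sets up the elementary operations used in the proof of Theorem 1. We refer to the bits $z_i$ as \emph{samples}. We also allow \emph{coins}: independent auxiliary bits, of any chosen bias, that may appear in questions but are not otherwise seen. The coins are removed at the end of Appendix \ref{appproof}.

If a bit equals $1$ with probability $m\leq\frac12$, define its \emph{strength} $\theta\in[0,\infty]$ by $1-2m=\exp(-2\theta)$. Its odds $m/(1-m)$ equal $\tanh\theta$. The strength of a parity of independent bits is the sum of their strengths. Write $g(\theta)=h(m)$. The derivative
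\begin{equation*}
g'(\theta)=\exp(-2\theta)\log\coth\theta
\end{equation*}
is positive and decreasing, and $g'(2)>9\cdot10^{-4}$.

Let a bit have strength $\theta$ and odds $o$. Suppose that we learn its sum modulo two with an independent bit of strength $\Theta\geq\theta$. By Bayes' rule its odds become
\begin{equation}\label{update}
o\tanh\Theta\ \text{ (answer 0)},\qquad o/\tanh\Theta\ \text{ (answer 1)}.
\end{equation}
On average its probability of being $1$ is unchanged, and its entropy falls by
\begin{equation}\label{info}
I=g(\theta+\Theta)-g(\Theta).
\end{equation}
Put $C=10^4$. Since $g$ is concave,
\begin{equation}\label{infolow}
I\geq 8\theta/C\qquad\text{whenever }\theta+\Theta\leq2.
\end{equation}

\vs{\it Definition 4 [Chains].} Each unresolved bit has a recorded strength, initially its prior strength. A \emph{chain} is a list of samples followed by one coin. Its strength is the sum of the recorded strengths of its entries. An unresolved sample that lies in no chain is \emph{free}. Four operations are allowed.
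\begin{itemize}
\item \emph{Create} a chain consisting of a new coin. A chain is \emph{growing} until it is first popped.
\item \emph{Push} a free sample of strength $\theta$ onto the front of a growing chain of strength $\Theta\geq\theta$. We call (\ref{info}) the \emph{information} of this push.
\item \emph{Pop} a chain that begins with a sample. This means asking for the parity of the chain, freeing the first entry, and updating its record by (\ref{update}), with $\Theta$ the strength of the rest. The rest is now \emph{attached} to that sample. It may be popped again only after that sample is resolved.
\item \emph{Resolve} a free sample, by an exposure or by a question about it alone. Its attached chains are released.
\end{itemize}

\vs{\it Lemma 3.} At any time, conditioned on all answers so far, the free samples and the parities of the growing chains are mutually independent and have their recorded strengths.

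\vs{\em Proof:} Define territories recursively. The territory of an unresolved bit consists of that bit and the territories of its attached chains. The territory of a chain is the union of the territories of its entries. The operations preserve two facts: these unions are disjoint, and the territories of the free samples and the unattached chains partition the unresolved bits.

Substitute the resolved values into the answers. What remains is one constraint for each chain that has been popped. It fixes the parity of that chain, plus the sample to which it is attached, if any. The posterior is the product of the priors, restricted by these constraints. Each constraint lies within one part of the partition, so the parts are independent.

For an unresolved bit $y$, let $\mu_y(x)$ be the total prior weight of those assignments to its territory that have $y=x$ and satisfy the constraints of all attached chains in the territory. We claim that $\mu_y(1)/\mu_y(0)$ equals the recorded odds of $y$.

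This holds initially. The function $\mu_y$ changes only when $y$ is popped. At that moment $\mu_y(x)$ is multiplied by the weight of the event that the rest of the chain has parity $x\oplus\text{answer}$. The entries of the rest have disjoint territories. By induction, this factor is proportional to the corresponding probability for a bit of strength $\Theta$. That is the update (\ref{update}), and the claim follows.

The claim gives the law of each free sample. A growing chain has no constraint of its own, so its entries are independent and their strengths add. \qed

\vs When a sample is pushed, the answer that it will receive on being popped is already a well-defined random variable. In the next lemma we count the resulting update even if the procedure ends before the pop.

\vs{\it Lemma 4.} Consider a procedure with a bounded number of operations. Select some samples, each before its first push, and let $N$ be their expected number. For each of them select an initial segment of its pushes, deciding on each push when it is made. All selections depend only on earlier answers. Let $m_i$ be the recorded probability of sample $i$ after its selected pushes. Then
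\begin{align}
\E\sum_i m_i&=pN,\label{mass}\\
\E\sum_{\text{selected pushes}}\!\!I&=h(p)N-\E\sum_ih(m_i).\label{budget}
\end{align}

\vs{\em Proof:} Condition on the answers at the time of a selected push. By Lemma 3, the update it causes changes the recorded probability by $0$ and the recorded entropy by $-I$, on average. Sum over the selected pushes. \qed

\section{Proof of Theorem 1}\label{appproof}

\subsection{Definitions}

Throughout, $p$ is sufficiently small and $h_p=h(p)$. Put
\begin{equation}\label{params}
\begin{gathered}
\sigma=p^{1/(10C)},\qquad \eps=\exp\Big(-\frac{1}{44Ch_p}\Big),\\
\rho=2Ch_p,\qquad T=\lceil C/\eps^2\rceil .
\end{gathered}
\end{equation}
Note that $\eps$ vanishes faster than every power of $p$. Put $t_j=2^{-j}p/(1-p)$ for those integers $j\geq0$ with $t_j\geq2\eps$. Let $G=(1+1/\eps)^{T+1}$, and fix an integer $M\geq8G/h_p$. An integer $D\geq2$ will be fixed later. The symbol $O(1)$ denotes a quantity bounded independently of $n$; the bound may depend on $p$, $M$ and $D$.

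The interrogation is run by subroutines called \emph{workshops}. A workshop draws a batch of $M$ unused samples, resolves them all, and then draws another batch. There is one workshop of depth $0$. Every other workshop has a depth in $\{1,\dots,D-1\}$ and a type, which is either \emph{bulk} or one of the indices $j$.

\vs{\it Orders.} A workshop obtains a growing chain of strength exactly $\Theta$ by placing an \emph{order} at the next depth. It \emph{returns} the chain once all the samples that it pushed onto it are resolved. An order at depth $d$ is filled by the first applicable rule below.
\begin{itemize}
\item If $d=D$ or $\Theta<16\eps$, create a coin of strength $\Theta$.
\item If $\Theta\geq\sigma$, hand the order to a bulk workshop of depth $d$.
\item Otherwise hand it to a workshop of depth $d$ and type $j$, where $j$ is least with $t_j\leq\Theta/4$. This type exists because $\Theta\geq16\eps$.
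\end{itemize}
A workshop is \emph{busy} from receiving an order until the chain it delivered is returned. Orders go only to workshops that are not busy. A new workshop is opened only when all those of the required depth and type are busy.

\vs{\it Treatment of a sample.} A sample in a bulk workshop is \emph{on offer} if its odds have never exceeded $\sigma^2$. A sample in a workshop of type $j$ is on offer if its odds are at most $t_j$ and it has not yet served an order. Samples at depth $0$ are never on offer. A free sample of strength $\theta$ is treated by the first applicable rule below.
\begin{enumerate}
\item If its odds equal $1$, expose it.
\item If its odds are at most $\eps$, or it has been pushed $T$ times, resolve it by a question.
\item If it is on offer, it \emph{serves} the current order. If that order has strength $\Theta$, the workshop orders strength $\Theta-\theta$, pushes the sample, delivers the chain, and pauses. It resumes on receiving its next order, and begins by popping this sample from the returned chain.
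\item If its odds exceed $\frac14$, it takes a \emph{matched step}. The workshop orders strength $\theta$, pushes the sample, and pops it.
\item Otherwise it waits for a \emph{group step}.
\end{enumerate}

\vs{\it Treatment of a batch.} A workshop applies the following recursive procedure to its batch. The input is a set of free samples, and all of them are resolved when the procedure ends.
\begin{enumerate}
\item[(i)] Take the samples in turn. Apply rules 1--4 to each until it is resolved or waits for a group step.
\item[(ii)] Divide the waiting samples into groups of total strength in $[\frac12,1]$, and at most one \emph{short} group of smaller strength. This is possible because each has strength below $\frac12$. For each group, order strength $1$ and push all its members onto the delivered chain.
\item[(iii)] While any of these chains still contains a group member, pop one sample from each such chain, and apply the procedure to the set of samples just popped.
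\end{enumerate}

\vs We start the workshop of depth $0$. Everything \emph{halts} when some workshop needs a batch and fewer than $M$ of the $n$ samples are unused. Every unresolved sample is then determined by a question. Arbitrary choices above are made by a fixed rule. Each sample is pushed at most $T$ times, so the result is a finite decision tree.

\subsection{Preparatory lemmas}

{\it Lemma 5.} The following hold until the halt.
\begin{enumerate}
\item[(a)] Every order has strength in $[\eps,1]$, and every free sample has odds equal to $1$ or at most $\frac12$. Every push is allowed by Definition 4. It moves a sample of strength greater than $\eps$ and produces a chain of strength at most $2$.
\item[(b)] A sample of type $j$ that serves an order of strength $\Theta$ has strength at least $\min\{p,\Theta/11\}$.
\item[(c)] A sample of type $j$ that is resolved without having served was either exposed or pushed $T$ times.
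\end{enumerate}

\vs{\em Proof:} We prove (a) by induction, using $\tanh x\geq\frac34x$ on $[0,1]$. Rule 2 ensures that a pushed sample has odds, and hence strength, greater than $\eps$.

A sample that serves an order $\Theta$ has odds at most $\Theta/4$. For type $j$ this is the choice of $j$; for bulk it follows from $\sigma^2\leq\sigma/4$. Hence $\theta\leq\Theta/3$. The order passed on is at least $2\Theta/3\geq\eps$, and by (\ref{update}) the new odds are at most $\frac12$.

In a matched step the odds $o$ lie in $(\frac14,\frac12]$. The order has strength in $(\frac14,1)$, and the new odds are $o^2$ or $1$. In a group step the chain behind a sample has strength at least $1$, so the new odds are at most $\frac13$. The whole chain has strength at most $2$. This proves (a).

A sample of type $0$ is on offer at once, with strength at least $p$. Now let $j\geq1$, and consider the first time that the odds are at most $t_j$. A matched step leaves odds above $1/16>t_j$, so this happens in a group step. The odds then exceed $\frac34t_j>\eps$. Unless the sample has been pushed $T$ times, rule 3 applies next, which proves (c). Minimality of $j$ gives $t_j>\Theta/8$, so $\theta>3\Theta/32>\Theta/11$. This proves (b). \qed

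\vs Call a sample \emph{exhausted} if it is pushed $T$ times. By Lemma 5(a) and (\ref{infolow}), every push has information at least $8\eps/C$. For any selection as in Lemma 4, Eqs. (\ref{mass}) and (\ref{budget}) therefore give
\begin{equation}\label{rare}
\E\,\#\{\text{exposed}\}\leq2pN,\quad \E\,\#\{\text{exhausted}\}\leq\eps N.
\end{equation}

\vs{\it Lemma 6.} Each batch has at most $G$ short groups. At the halt, only $O(1)$ samples are unresolved, and only $O(1)$ orders are unfilled.

\vs{\em Proof:} A group has at most $1/\eps$ members, so each call of the batch procedure makes at most $1/\eps$ recursive calls. The samples entering a recursive call have received one more push, so the calls are nested to depth at most $T$. There are thus at most $G$ calls, each with at most one short group.

A workshop has returned all its chains when it finishes a batch. It therefore has at most $MT+1$ unreturned orders at any time. The number of workshops of one type at depth $d+1$ is consequently at most $MT+1$ times the number of workshops at depth $d$. There are finitely many types and depths, so there are $O(1)$ workshops. Each holds at most $M$ unresolved samples and has placed at most one unfilled order. \qed

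\vs We now assign a weight to each order, and show that the total weight decreases with depth.

\vs{\it Definition 5 [Weight of an order].} With $\bar\Theta=\min\{\Theta,\sigma\}$, put
\begin{equation}\label{weight}
w(\Theta)=g(\Theta)+\rho\Big[1+\frac{\bar\Theta}{p}+11\ln\frac{\bar\Theta}{\eps}\Big].
\end{equation}

\vs{\it Lemma 7.} Every order has $\rho\leq w\leq2$. Moreover:
\begin{enumerate}
\item[(a)] In a service, $w(\Theta)-w(\Theta-\theta)$ is at least the information of the push. For a sample of type $j$ it is also at least $\rho$.
\item[(b)] The order for a matched step, or for a group that is not short, has weight at most $C$ times the total information of the pushes that the ordering workshop makes onto it.
\end{enumerate}

\vs{\em Proof:} The lower bound on $w$ holds because $\bar\Theta\geq\eps$. For the upper bound, note that $g\leq1$, that $11\rho\ln(1/\eps)=\frac12$, and that $\rho(1+\sigma/p)\to0$ as $p\to0$.

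The bracket in (\ref{weight}) is nondecreasing in $\Theta$, and $g(\Theta)-g(\Theta-\theta)$ is the information of the service. For type $j$ we have $\Theta<\sigma$, so the bracket falls by at least $\theta/p+11\theta/\Theta$. This is at least $1$ by Lemma 5(b), which proves (a).

In (b), the pushed samples have total strength at least $\frac14$. By (\ref{infolow}) their total information is at least $2/C$. \qed

\vs Let $V_d$ be the expected total weight of the orders placed at depth $d$. Let $N_d$ be the expected number of samples drawn at that depth, and $Q_d$ the expected number of coins created there.

\vs{\it Lemma 8.} We have $V_1\leq\rho n+O(1)$ and, for $1\leq d<D$,
\begin{equation}\label{balance}
V_{d+1}\leq V_d-\rho\, Q_d-\tfrac14h_pN_d+O(1).
\end{equation}

\vs{\em Proof:} An order at depth $d$ that is filled by a coin removes weight at least $\rho$. An order that is served is passed on with reduced weight; call the reduction a \emph{gain}. All other orders at depth $d+1$ come from matched and group steps; call their weight an \emph{expense}. Orders interrupted by the halt contribute $O(1)$, by Lemma 6.

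Consider the workshops of one type at depth $d$, and let $N$ be the expected number of samples they draw. It suffices to show that their expected gain exceeds their expected expense by at least $h_pN/4-O(1)$. Short groups cost at most $2GN/M\leq h_pN/4$.

For type $j$, Lemma 7(b) and (\ref{budget}) bound the remaining expense by $Ch_pN$. By Lemma 5(c), Lemma 6 and (\ref{rare}), the expected number of services is at least $(1-2p-\eps)N-O(1)$. By Lemma 7(a), the gain is at least
\begin{equation*}
\tfrac34\rho N-O(1)=\tfrac32Ch_pN-O(1),
\end{equation*}
which is enough.

For the bulk type, the services of a sample form an initial segment of its pushes. Apply Lemma 4 to these segments, and put $X=\E\sum_ih(m_i)$. The services have expected total information $h_pN-X$, so the later pushes have at most $X$. By Lemma 7, the gain minus the expense is at least
\begin{equation}\label{bulk}
h_pN-(C+1)X-\tfrac14h_pN-O(1).
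\end{equation}
Apart from $O(1)$ samples interrupted by the halt, a sample stops serving for one of three reasons. Its odds may be at most $\eps$, and then $h(m_i)\leq h(\eps)$. It may be exhausted. Or its odds may exceed $\sigma^2$, and then $h(m_i)\leq m_i\log(6/\sigma^2)$. By (\ref{mass}) and (\ref{rare}),
\begin{equation*}
X\leq\big[h(\eps)+\eps+p\log(6/\sigma^2)\big]N+O(1).
\end{equation*}
By (\ref{params}), the bracket is asymptotic to $h_p/(5C)$ as $p\to0$. It is therefore at most $h_p/(4C)$, and (\ref{bulk}) is at least $h_pN/4-O(1)$. This proves (\ref{balance}).

At depth $0$ there is only expense. As for type $j$, it is at most $(C+\frac14)h_pN_0+O(1)\leq\rho n+O(1)$. \qed

\subsection{Completion of the proof}

We first count the coins. Summing (\ref{balance}) over $d$ gives
\begin{equation}\label{smallcoins}
\sum_{d<D}Q_d\leq n+O(1).
\end{equation}
Each of these coins has strength below $16\eps$, and so has entropy at most $h(16\eps)$.

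Every filled order at depth $d+1$ is followed by a push of a sample of depth $d$. Hence $V_{d+1}\leq2TN_d+O(1)$. Together with (\ref{balance}), this gives
\begin{equation*}
\Big(1+\frac{h_p}{8T}\Big)V_{d+1}\leq V_d+O(1).
\end{equation*}
Fix $D$ with $(1+h_p/(8T))^{1-D}\leq\eps$. Then
\begin{equation}\label{bigcoins}
Q_D\leq V_D/\rho\leq\eps n+O(1).
\end{equation}

Next we count the errors that escape exposure. By Lemma 3, a sample resolved at odds at most $\eps$ is an error with probability at most $\eps$. Every other unexposed sample is exhausted or is unresolved at the halt. By (\ref{rare}) and Lemma 6, the expected number of unexposed errors is
\begin{equation*}
u\leq2\eps n+O(1).
\end{equation*}
Let $x$ be the expected number of exposures. By Lemma 3, each finds an error with probability exactly $\frac12$. Hence $x=2pn-2u$, and
\begin{equation*}
r=(1-p)n-x/2\geq(1-2p)n.
\end{equation*}

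By the chain rule, the sequence of all answers has entropy $s+x$. This sequence is a function of $z$ and the coins. Whether a further coin is created, and with what bias, is determined by $z$ and the earlier coins. A second use of the chain rule, with (\ref{smallcoins}) and (\ref{bigcoins}), therefore gives
\begin{equation*}
s+x\leq n\,[h_p+h(16\eps)+\eps]+O(1).
\end{equation*}
For large $n$ it follows that
\begin{equation*}
s\leq n\,[h_p-2p+h(16\eps)+6\eps].
\end{equation*}
For small $p$ we have $h(16\eps)+6\eps\leq\sqrt\eps\leq2^{-c/h_p}$, with $c=10^{-6}$.

It remains to remove the coins. Toss in advance one independent coin for each place in the finite tree where a coin is created. Once their values are fixed, each question asks for a parity of unexposed samples, possibly with the answer flipped. We thus obtain a finite mixture of interrogations in the sense of Definition 3. Its average yield is $r$. Its average cost is at most $s$, because conditioning on the coins cannot increase the entropy of an answer. This proves (\ref{main}). \qed

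\end{document}
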